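# Polylogarithmically Many Environments at a Time Determine Cascaded Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascaded out-of-distribution (OOD) detector pools the text prototypes of $k$ environments and scores an image by its best cosine match. The contribution scores of Sekeh and Wisell (2026) analyze this detector through one text bank at a time. We ask how many banks must be examined jointly to determine its behavior. Classical inclusion–exclusion gives about $\sqrt k$, or a number that grows with the embedding dimension. We show that the answer is polylogarithmic in every dimension. With $C$ classes per environment, add a random offset in $[0,\varepsilon]$ to each environment's score. The pooled score, and every function of it, then becomes *exactly* an integer combination of the same function of sub-pools with $\tilde O(\varepsilon^{-2}\log^2k\,\log 2C)$ environments. Hence the joint score laws of $r$ environments at a time determine the whole false-positive curve of the original detector, up to a threshold shift $O(\log k\,\sqrt{\log (2C)/r}\,\log r)$. For large $k$ and $C$ we prove a lower bound that matches up to powers of $\log r$. In particular, when $k=C=N$, the critical order is $\log^3N$ up to powers of $\log\log N$. The offsets are essential: without them, the false-positive curves of all sub-pools of up to $\sqrt k/400$ environments can coincide for two image laws that the full pool separates almost perfectly.

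## 1 Introduction

Vision–language models such as CLIP (Radford et al., 2021) can reject unfamiliar images by comparing them with text prototypes of the known classes, a rule called maximum concept matching (MCM) (Ming et al., 2022). When environments arrive in sequence, each brings its own bank of prototypes. A cascaded detector takes the best match over all banks seen so far.

Sekeh and Wisell (2026) study this detector through *contribution scores*, expected cosines that each involve one image law and one text bank. They bound the pooled false-positive rate from below using the largest such score. The actual rate also depends on how the acceptance regions of different banks overlap, which single-bank statistics do not record. This suggests a hierarchy of statistics that involve $r$ banks at a time. At what order $r$ does the hierarchy determine the pooled detector? Equivalently, if every group of $r$ environment scores is useless for telling two image laws apart, can the full pool still separate them by a wide margin?

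For arbitrary events, the union of $k$ events is pinned down only at order $\sqrt k$ (Linial and Nisan, 1990). Cosine scores have more structure, because embeddings and prototypes have unit norm. We show that this alone lowers the order to a polylogarithm, provided a small shift of the threshold is tolerated.

The upper bound rests on two facts. First, the depth of inclusion–exclusion needed for a maximum is at most the number of coordinates that can tie for that maximum on the convex hull of the score vectors. Second, small exponential offsets leave few ties at all points of this hull simultaneously, whatever the dimension. For the lower bound, we arrange the environments as the leaves of a tree. Each level raises the pooled score by a small step that no $r$ environments can detect, and the steps add up.

We prove the following.

- **An exact local expansion.** After offsets of size $\varepsilon$, the pooled detector is an integer combination of detectors that each pool $\tilde O(\varepsilon^{-2}\log^2k\log 2C)$ environments (Theorem 4.2). Statistics of this order determine the original false-positive curve up to a shift of $\varepsilon$ (Corollary 4.3).
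- **Matching lower bounds.** Below this order, pooling can separate two image laws that agree on every small group of environments (Theorem 4.4). The exponents of $\varepsilon^{-1}$, $\log k$ and $\log C$ are all optimal (Proposition 4.5, Corollary 4.6).
- **A barrier for uniform pooling.** The contribution scores and false-positive curves of sub-pools without offsets need order $\Omega(\sqrt k)$, even with one prototype per environment (Theorem 4.7).

## 2 Related Work

**OOD detection across environments.** The cascaded detector and the contribution scores are due to Sekeh and Wisell (2026). Fang et al. (2022) study when OOD detection is learnable, and ElAraby et al. (2026) study task-aware score calibration for continual learners. These works do not ask which statistics determine a pooled detector.

**Short inclusion–exclusion formulas.** Linial and Nisan (1990) and Kahn et al. (1996) treat arbitrary events, for which order $\sqrt k$ is necessary and sufficient for a good approximation. Naiman and Wynn (1992, 1997) give exact formulas of depth at most $d+1$ for balls and halfspaces in $\mathbb R^d$. Kuriki et al. (2011) handle degenerate polyhedra by infinitesimal perturbation. Goaoc et al. (2015) use a random ordering to obtain depth $O(\log m\log k)$ for $k$ sets whose Venn diagram has $m$ cells. These are the closest results to ours. In our setting $d$ is unbounded and $m$ can be $2^k$, so none of them improves on $\sqrt k$.

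**Representing maxima.** A maximum of affine functions on $\mathbb R^d$ is an integer combination of maxima of at most $d+1$ of them, and $d+1$ is optimal (Wang and Sun, 2005; Koutschan et al., 2023). Matoba et al. (2022) approximate a maximum by sub-pool maxima on the cube. The case $C=1$ of Theorem 4.2 is a dimension-free counterpart of the Wang–Sun theorem.

**Techniques.** Lemma A.1 adapts the abstract tubes of Naiman and Wynn (1997) to a convex subset of score space. Exponential shifts are familiar from graph decomposition (Miller et al., 2013). We analyze them with a Gaussian PAC-Bayes argument (Langford and Shawe-Taylor, 2002), Maurey's sampling idea (Pisier, 1981) and multilevel sampling (Giles, 2008). Our matched laws are boundedly indistinguishable in the sense of Bogdanov et al. (2016). The lower bound compresses a Linial–Nisan type example using the hashing scheme of Siegel (2004). Succinct encodings of such examples also appear in Sherstov (2022).

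## 3 Preliminaries

**Banks and scores.** A *$(k,C)$-system* consists of $k\ge2$ nonempty banks $U_1,\dots,U_k$, each containing at most $C$ unit vectors of $\mathbb R^d$. The dimension $d$ is arbitrary. We identify an image with its unit embedding $x$ and work in cosine units. For nonempty $B\subseteq[k]$ and offsets $b\in\mathbb R^k$, put

$$S_j(x)=\max_{u\in U_j}\langle u,x\rangle,\qquad S_B(x)=\max_{j\in B}S_j(x),\qquad S^b_B(x)=\max_{j\in B}\big(S_j(x)+b_j\big).$$

Here $S_j$ is the cosine MCM score of environment $j$, and $S^{(k)}:=S_{[k]}$ is the cascaded score.

**Contributions and rates.** An *image law* is a probability measure $P$ on the unit sphere. Write

$$\mathrm{Con}_B(P)=\mathbb E_PS_B,\qquad \mathrm{FPR}(P;\ell)=P[S^{(k)}\ge\ell].$$

For $|B|=1$, $\mathrm{Con}_B$ is the maximal cross-modal contribution of Sekeh and Wisell (2026). If $Q$ is the in-distribution law and $P$ the OOD law, the pooled score gap is $\gamma(Q,P)=\mathrm{Con}_{[k]}(Q)-\mathrm{Con}_{[k]}(P)$. In their terminology, $P$ is $\eta$-hard if the gap is at most $\eta$, and $\eta$-soft if it is at least $\eta$.

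**Definition 3.1 (Matched laws).** Image laws $P$ and $Q$ are *$r$-matched* if $(S_j)_{j\in B}$ has the same joint law under both whenever $|B|\le r$. Let $\Delta(r,k,C)$ be the supremum of $\gamma(Q,P)$ over all $(k,C)$-systems and all $r$-matched pairs.

Logarithms are natural unless a base is shown. The letters $A$ and $c$ denote positive absolute constants that may change between statements, and $\lesssim$ hides such a constant. The notation $\tilde O(t)$ hides powers of $\log t$.

| Symbol | Meaning | Defined in |
|---|---|---|
| $k$, $C$ | number of environments; classes per environment | Sec. 3 |
| $S_B$, $S^b_B$, $S^{(k)}$ | sub-pool score; offset version; cascaded score | Sec. 3 |
| $\mathrm{Con}_B$, $\gamma$ | sub-pool contribution; pooled score gap | Sec. 3 |
| $\Delta(r,k,C)$ | largest gap between $r$-matched laws | Def. 3.1 |
| $c_B$ | coefficients of a local expansion | Def. 4.1 |

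## 4 Theory

All proofs are in Appendix A.

### 4.1 Small Offsets Make the Cascade Local

**Definition 4.1 (Local expansion).** Offsets $b$ admit an *expansion of order $r$* if there are integers $c_B$ such that

$$\psi\big(S^b_{[k]}(x)\big)=\sum_{1\le|B|\le r}c_B\,\psi\big(S^b_B(x)\big)\tag{1}$$

for every image $x$ and every function $\psi:\mathbb R\to\mathbb R$.

Taking $\psi(t)=t$ expands the pooled contribution, and taking $\psi(t)=\mathbf 1[t\ge\ell]$ expands the false-positive rate. The same coefficients serve every threshold and every image law.

**Theorem 4.2 (Exact expansion of polylogarithmic order).** *Fix a $(k,C)$-system and $0<\varepsilon\le1$. Let $b_j=\varepsilon E_j/\log(4k)$, where the $E_j$ are independent standard exponential variables. With probability at least $1/2$, the offsets lie in $[0,\varepsilon]^k$ and admit an expansion of order*

$$r\le A\,\frac{\log^2(4k)\,\log(2C)}{\varepsilon^2}\;\log^2\!\Big(\frac{4\log (4k)}{\varepsilon}\Big),\tag{2}$$

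*with $\sum_B|c_B|\le(2k)^r$. For $C=1$, the last factor in (2) can be omitted.*

The offsets are drawn without looking at the prototypes. They move the pooled score by at most $\varepsilon$, so the expansion also controls the original detector.

**Corollary 4.3 (Low-order statistics determine the cascade).** *Suppose that some $b\in[0,\varepsilon]^k$ admits an expansion of order $r$. Then all $r$-matched laws satisfy*

$$\mathrm{FPR}(P;\ell+\varepsilon)\le\mathrm{FPR}(Q;\ell)\le\mathrm{FPR}(P;\ell-\varepsilon)\quad\text{for every }\ell,\tag{3}$$

*and $|\gamma(Q,P)|\le\varepsilon$. Consequently, for all $r,k\ge2$ and $C\ge1$,*

$$\Delta(r,k,C)\le A\log k\,\sqrt{\frac{\log 2C}{r}}\;\log r.\tag{4}$$

**Remark.** There is no additive error in (3), so it remains informative at arbitrarily small rates. If the $r$-wise score laws agree only to within total variation $\zeta$, the expansion of Theorem 4.2 gives (3) with additive error $(2k)^r\zeta$.

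### 4.2 Pooling Can Turn Hard OOD into Soft OOD

Against an $r$-matched pair, every detector that reads a fixed set of $r$ environment scores has AUROC exactly $1/2$. By Corollary 4.3, such a pair is also $\varepsilon$-hard for the full pool once $r$ reaches the bound in (2). Slightly below that order, it can be soft.

**Theorem 4.4 (Matched laws that the pool separates).** *Let $r\ge2$, $k\ge200r^3$ and $\log C\ge A\log^2r$. There are a $(k,C)$-system, $r$-matched laws $P,Q$, and a number*

$$\varepsilon_0\ge c\min\Big\{1,\ \frac{\log k}{\log^3r}\sqrt{\frac{\log C}{r}}\Big\}$$

*such that all scores lie in $[0,\varepsilon_0]$ under both laws, and*

$$P[S^{(k)}=0]\ge0.99,\qquad Q[S^{(k)}=\varepsilon_0]\ge0.99.$$

*In particular, the pooled detector has gap at least $0.98\,\varepsilon_0$ and AUROC at least $0.98$.*

For exact expansions, a second construction covers small banks.

**Proposition 4.5 (Small banks).** *Let $k>r\ge1$, $C\ge1$ and $h=\lfloor\log k/\log(r+1)\rfloor$. If*

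$$\varepsilon<\frac{h}{\sqrt{2h^2+2r\lceil h/C\rceil}},$$

*then there is a $(k,C)$-system in which no $b\in[0,\varepsilon]^k$ admits an expansion of order $r$.*

**Corollary 4.6 (The order is optimal).**

*(a) Under the hypotheses of Theorem 4.4, $\Delta(r,k,C)$ equals $\min\{1,\log k\sqrt{\log C/r}\}$ up to a factor $O(\log^3r)$.*

*(b) Let $0<\varepsilon\le c$, $r\ge2$, $k\ge200r^3$ and $C\ge\log_2k$. If every $(k,C)$-system has offsets in $[0,\varepsilon]^k$ with an expansion of order $r$, then*

$$r\log^6r\gtrsim\varepsilon^{-2}\log^2k\,\log 2C.$$

*(c) As $N\to\infty$, $\Delta(r,N,N)$ stays bounded away from zero if $r\le\log^3N/(\log\log N)^6$. It tends to zero if $r/\big(\log^3N\,(\log\log N)^2\big)\to\infty$.*

### 4.3 Uniform Pooling Is Not Local

The most direct extension of the contribution scores would record $\mathrm{Con}_B$ for small $B$, or the whole law of $S_B$. These statistics use no offsets, and they need a far higher order.

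**Theorem 4.7 (Offsets are necessary).** *For every $k\ge2$ there is a $(k,1)$-system with the following property. If $1\le r\le\sqrt k/400$, there are image laws $P,Q$ under which $S_B$ has the same law for every $B$ with $1\le|B|\le r$, yet*

$$P[S^{(k)}=0]\ge0.99,\qquad Q[S^{(k)}=1/2]\ge0.99.$$

In the same system, Theorem 4.2 recovers $\mathrm{Con}_{[k]}$ to within $\varepsilon$ from the means of offset sub-pools of size $O(\varepsilon^{-2}\log^2k)$.

## 5 Conclusion

We determined, up to lower-order logarithmic factors, how many environments must be examined jointly to predict a cascaded cosine MCM detector. At threshold resolution $\varepsilon$ and with sufficiently large banks, the answer is $\varepsilon^{-2}\log^2k\log C$. It does not depend on the embedding dimension. Sub-pools with small offsets attain this order through an exact identity, whereas uniform sub-pools need order $\sqrt k$.

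These results are asymptotic and information-theoretic. The constants are large, and we give no efficient procedure for finding the coefficients. The upper and lower bounds differ by powers of $\log r$, and Theorem 4.4 requires $\log C\gtrsim\log^2r$. For bounded $C$, the exponent of $\log k$ in the optimal expansion order lies between $1$ and $2$, and we have not determined it.

## References

- U. Bauer, M. Kerber, F. Roll, and A. Rolle. A unified view on the functorial nerve theorem and its variations. arXiv:2203.03571, 2022.
- A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- M. ElAraby, S. B. Nashed, and L. Paull. TOOD: Task-aware out-of-distribution score calibration for continual learners. arXiv:2607.29592, 2026.
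- Z. Fang, Y. Li, J. Lu, J. Dong, B. Han, and F. Liu. Is out-of-distribution detection learnable? *NeurIPS*, 2022.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing*, 2015.
- J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion–exclusion: exact and approximate. *Combinatorica*, 1996.
- C. Koutschan, B. Moser, A. Ponomarchuk, and J. Schicho. Representing piecewise linear functions by functions with small arity. arXiv:2305.16933, 2023.
- S. Kuriki, T. Miwa, and A. J. Hayter. Abstract tubes associated with perturbed polyhedra with applications to multidimensional normal probability computations. arXiv:1110.2824, 2011.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.
- N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 1990.
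- K. Matoba, N. Dimitriadis, and F. Fleuret. The theoretical expressiveness of maxpooling. arXiv:2203.01016, 2022.
- G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- Y. Ming, Z. Cai, J. Gu, Y. Sun, W. Li, and Y. Li. Delving into out-of-distribution detection with vision-language representations. *NeurIPS*, 2022.
- D. Q. Naiman and H. P. Wynn. Inclusion–exclusion–Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Annals of Statistics*, 1992.
- D. Q. Naiman and H. P. Wynn. Abstract tubes, improved inclusion–exclusion identities and inequalities and importance sampling. *Annals of Statistics*, 1997.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
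- S. Sekeh and M. Wisell. A theoretical analysis of environment-aware out-of-distribution detection for vision–language models. arXiv:2610.27211, 2026.
- A. A. Sherstov. The approximate degree of DNF and CNF formulas. *STOC*, 2022.
- A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 2004.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory*, 2005.

## Appendix A. Proofs

### A.1 Proof of Theorem 4.2

Extend $\mathbf S=(S_1,\dots,S_k)$ to all of $\mathbb R^d$ by the same formula, and let

$$H=\operatorname{conv}\{\mathbf S(x):\|x\|\le1\}\subseteq[-1,1]^k.$$

This set is compact and convex. Lemma A.1 reduces the theorem to bounding ties on $H+b$. Lemmas A.2 and A.3 are the tools for that bound.

**Lemma A.1 (Ties control the order).** *Let $Y\subset\mathbb R^k$ be nonempty, compact and convex. Let $\Sigma$ consist of the nonempty sets $B$ with $B\subseteq\arg\max_jz_j$ for some $z\in Y$. Then for all $y\in Y$ and $\ell\in\mathbb R$,*

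$$\mathbf 1\big[\max_jy_j>\ell\big]=\sum_{B\in\Sigma}(-1)^{|B|-1}\,\mathbf 1\big[\min_{j\in B}y_j>\ell\big].\tag{5}$$

**Proof.** Let $J=\{j:y_j>\ell\}$. If $J$ is empty, both sides vanish, so assume it is not. Choose $R\ge\max_{z\in Y}|\ell-\max_jz_j|$ and set

$$Y'=Y+[-R,R]\,(1,\dots,1),\qquad K=\{z\in Y':\max_jz_j\le\ell\},\qquad F_j=\{z\in K:z_j=\ell\}.$$

These sets are compact and convex, and $K$ is nonempty. Translation along $(1,\dots,1)$ preserves the set of maximizing coordinates. Hence $\bigcap_{j\in B}F_j\ne\emptyset$ exactly when $B\in\Sigma$. The right side of (5) is therefore the Euler characteristic of the nerve of $(F_j)_{j\in J}$.

Let $W=\bigcup_{j\in J}F_j$. For $z\in K$ define

$$t(z)=\min_{j\in J}\frac{\ell-z_j}{y_j-z_j}\in[0,1),\qquad \pi(z)=z+t(z)(y-z).$$

The denominators are positive, so $\pi$ is continuous, and $\pi(z)\in Y'$ by convexity. Its coordinates outside $J$ are at most $\ell$ because those of $y$ and $z$ are. Its coordinates in $J$ are at most $\ell$ by the choice of $t(z)$, and one of them equals $\ell$. Thus $\pi$ maps $K$ into $W$, and it fixes $W$ pointwise.

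As a retract of a nonempty convex set, $W$ is contractible. By the nerve theorem, a finite union of closed convex sets in Euclidean space is homotopy equivalent to its nerve (Bauer et al., 2022, Theorem 3.9). So the Euler characteristic is $1$. ∎

Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. We use the following standard facts (Vershynin, 2018, Sections 2.5–2.6).

- Both $|\mathbb EZ|$ and $\|Z-\mathbb EZ\|_{\psi_2}$ are $\lesssim\|Z\|_{\psi_2}$.
- Independent centered variables satisfy $\|\sum_iZ_i\|_{\psi_2}^2\lesssim\sum_i\|Z_i\|_{\psi_2}^2$.
- The largest absolute value of $C$ standard Gaussians, however dependent, has norm $\lesssim\sqrt\Lambda$, where $\Lambda:=\log(2C)$.
- If $\|Z\|_{\psi_2}$ is below a small absolute constant, then $\mathbb Ee^{3|Z|}\le2$.

**Lemma A.2 (Randomized description of the hull).** *Let $0<a\le1/2$. There are a probability space $(\Omega,\Pi)$ and a measurable map $\hat y:\Omega\to\mathbb R^k$ with the following property. Every $y\in H$ has a law $\Pi_y$ on $\Omega$ such that*

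$$\mathrm{KL}(\Pi_y\|\Pi)\lesssim\Lambda a^{-2}\log^2(1/a),\qquad\text{and}\qquad \|\hat y_j-y_j\|_{\psi_2}\lesssim a\ \text{ under }\Pi_y\text{ for all }j.$$

*For $C=1$, the factor $\log^2(1/a)$ can be omitted.*

**Proof.** Let $g$ be a standard Gaussian vector. For every $x$ and $\sigma>0$,

$$|S_j(x+\sigma g)-S_j(x)|\le\sigma\max_{u\in U_j}|\langle u,g\rangle|,\tag{6}$$

and the right side has sub-Gaussian norm $\lesssim\sigma\sqrt\Lambda$.

Put $L=\lceil\log_2(1/a)\rceil$. For $0\le l\le L$, let $\sigma_l=2^{-l}/\sqrt\Lambda$ and $n_l=(L+1)4^{L-l}$. Under $\Pi$, draw independent vectors $z_{l,i}\sim N(0,\sigma_l^2I)$ for $1\le i\le n_l$. For $l\ge1$, also draw independent $z'_{l,i}\sim N(0,\sigma_{l-1}^2I)$. Define

$$D_{0,i}=\mathbf S(z_{0,i}),\qquad D_{l,i}=\mathbf S(z_{l,i})-\mathbf S(z'_{l,i})\ \ (l\ge1),\qquad \hat y=\sum_{l=0}^L\frac1{n_l}\sum_{i=1}^{n_l}D_{l,i}.$$

Given $y\in H$, write $y=\mathbb E\,\mathbf S(X)$ for a finitely supported random vector $X$ in the unit ball. To obtain $\Pi_y$, draw an independent copy $X_{l,i}$ of $X$ for each $(l,i)$, and add it to $z_{l,i}$ and, if $l\ge1$, to $z'_{l,i}$.

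We have $\mathrm{KL}(N(x,\sigma^2I)\|N(0,\sigma^2I))=\|x\|^2/(2\sigma^2)$. By convexity of the divergence, each index $(l,i)$ contributes at most $\sigma_l^{-2}$. The total is at most $\sum_ln_l4^l\Lambda=(L+1)^24^L\Lambda$, as required.

Under $\Pi_y$ the means telescope, so (6) gives

$$\mathbb E\hat y_j=\mathbb ES_j(X+\sigma_Lg)=y_j+O(2^{-L}).$$

Each coordinate of $D_{l,i}$ has sub-Gaussian norm $\lesssim2^{-l}$. For $l\ge1$, compare both terms with $S_j(X_{l,i})$ using (6). For $l=0$, use (6) and $|S_j(X)|\le1$. The $D_{l,i}$ are independent, so

$$\|\hat y_j-\mathbb E\hat y_j\|^2_{\psi_2}\lesssim\sum_l4^{-l}/n_l=4^{-L}\le a^2.$$

If $C=1$, then $\mathbf S$ is linear and $y=\mathbf S(x)$ for some $\|x\|\le1$. In that case take $\hat y=\mathbf S(z)$, $\Pi=N(0,a^2I)$ and $\Pi_y=N(x,a^2I)$. ∎

**Lemma A.3 (A test function for ties).** *Let $\varphi(u)=\frac14e^{2(u-4)}$ for $u\le4$, and $\varphi(u)=-1$ for $u>4$.*

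*(i) If $E$ is standard exponential, then $\mathbb Ee^{\varphi(w+E)}\le1$ for every $w\in\mathbb R$.*

*(ii) If $v\le0$ and $\mathbb Ee^{3|\xi|}\le2$, then $\mathbb E\varphi(v+\xi)\ge\frac1{16}e^{2(v-4)}$.*

**Proof.** (i) We have

$$\mathbb Ee^{\varphi(w+E)}-1=e^w\int_w^\infty(e^{\varphi(u)}-1)e^{-u}\,du.$$

This is negative for $w\ge4$. Let $w<4$. On $u\le4$ we have $e^\varphi-1\le2\varphi$, so this range contributes at most $\frac12e^{-4}$ to the integral. The range $u>4$ contributes $-(1-e^{-1})e^{-4}$. The sum is negative.

(ii) For all $u$, $\varphi(u)\ge\frac14e^{2(u-4)}-\frac54e^{3(u-4)}$. Also $\mathbb Ee^{3\xi}\le2$ and $\mathbb Ee^{2\xi}\ge1/\mathbb Ee^{-2\xi}\ge\frac12$. Hence

$$\mathbb E\varphi(v+\xi)\ge e^{2(v-4)}\Big(\tfrac18-\tfrac52e^{-4}\Big)\ge\tfrac1{16}e^{2(v-4)}.\qquad∎$$

**Proof of Theorem 4.2.** Let $\beta=\varepsilon/\log(4k)$, so that $b_j=\beta E_j$. Apply Lemma A.2 with $a=c_0\beta$, where $c_0\le1/2$ is a small absolute constant. Let $G=a\mathbb Z\cap[-2,2]$, so $|G|\le5/a$. For $\theta\in G$ put

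$$\Phi_\theta=\sum_{j=1}^k\varphi\Big(\frac{\hat y_j-\theta}{\beta}+E_j\Big).$$

By Lemma A.3(i) and independence of the $E_j$, we have $\mathbb E_Ee^{\Phi_\theta}\le1$ at every point of $\Omega$. Markov's inequality and a union bound show that, with probability at least $1/2$ over $E$,

$$\sum_{\theta\in G}\mathbb E_\Pi e^{\Phi_\theta}\le4|G|\qquad\text{and}\qquad\max_jE_j\le\log(4k).\tag{7}$$

Fix such an $E$. Then $b\in[0,\varepsilon]^k$.

Take any $y\in H$. Let $M=\max_j(y_j+b_j)\in[-1,2]$, and choose $\theta\in G$ with $0\le M-\theta<a$. The $j$-th argument of $\varphi$ in $\Phi_\theta$ is $v_j+\xi_j$, where

$$v_j=\frac{y_j+b_j-M}{\beta}\le0,\qquad\xi_j=\frac{\hat y_j-y_j+M-\theta}{\beta}.$$

Under $\Pi_y$ we have $\|\xi_j\|_{\psi_2}\lesssim c_0$, so $\mathbb Ee^{3|\xi_j|}\le2$ when $c_0$ is small enough. By Lemma A.3(ii), every summand of $\Phi_\theta$ has nonnegative mean under $\Pi_y$. Each maximizing index has $v_j=0$ and contributes at least $e^{-8}/16$.

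The Donsker–Varadhan inequality states that $\mathbb E_{\Pi_y}\Phi\le\mathrm{KL}(\Pi_y\|\Pi)+\log\mathbb E_\Pi e^\Phi$ for bounded $\Phi$. Together with (7), it gives

$$\big|\arg\max_j(y_j+b_j)\big|\le16e^8\Big(\mathrm{KL}(\Pi_y\|\Pi)+\log\frac{20}a\Big)\lesssim\frac{\Lambda}{\beta^2}\log^2\frac4\beta .$$

For $C=1$ the bound is $\lesssim\beta^{-2}$. These bounds hold for all $y\in H$ simultaneously.

Apply Lemma A.1 to $Y=H+b$. The largest size $r$ of a member of $\Sigma$ satisfies (2). Substitute into (5) the identity

$$\mathbf 1\big[\min_{j\in B'}y_j>\ell\big]=\sum_{\emptyset\ne B\subseteq B'}(-1)^{|B|-1}\mathbf 1\big[\max_{j\in B}y_j>\ell\big].$$

This gives (1) for every $\psi=\mathbf 1[\,\cdot>\ell]$, with coefficients

$$c_B=\sum_{B'\in\Sigma,\ B'\supseteq B}(-1)^{|B'|-|B|}$$

that do not depend on $\ell$. For fixed $x$, both sides of (1) integrate $\psi$ against a finitely supported signed measure. The two measures agree on every half-line $(\ell,\infty)$, so they are equal, and (1) holds for all $\psi$. Finally, $\sum_B|c_B|\le2^r|\Sigma|\le(2k)^r$. ∎

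### A.2 Proof of Corollary 4.3

By (1), $S^b_{[k]}$ has the same law under $P$ and $Q$. Since $S^{(k)}\le S^b_{[k]}\le S^{(k)}+\varepsilon$, we get $|\gamma(Q,P)|\le\varepsilon$ and

$$P[S^{(k)}\ge\ell+\varepsilon]\le P[S^b_{[k]}\ge\ell+\varepsilon]=Q[S^b_{[k]}\ge\ell+\varepsilon]\le Q[S^{(k)}\ge\ell].$$

Exchanging $P$ and $Q$ gives the other half of (3).

For (4), take $\beta=A'\sqrt{\Lambda/r}\,\log r$ and $\varepsilon=\beta\log(4k)$, with $A'$ a large constant. If $\varepsilon>1$, then $\Delta\le2\le2\varepsilon$. Otherwise $1<4/\beta\le r$, so the order in (2) is at most $Ar/A'^2\le r$. Hence $\Delta\le\varepsilon$. ∎

### A.3 Proof of Theorem 4.4

In this and the following constructions, it suffices to build prototypes and images of norm at most one. They can be padded to unit norm with two new orthogonal directions, one for prototypes and one for images, without changing any score.

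Set

$$n=200r^3,\quad q=2r^2,\quad R=16r,\quad w=\lceil\log_2(4n)\rceil,\quad h=\min\{r,\lfloor\log k/\log n\rfloor\}\ge1.$$

**Step 1: one undetectable increment.** Let $f$ be a polynomial of degree at most $r$. Markov's inequality for polynomials states that $\|f'\|_\infty\le2r^2\|f\|_\infty$ on $[0,1]$ (Borwein and Erdélyi, 1995). Every point of $[0,1]$ is within $1/(4r^2)$ of the grid $\{i/q\}$. Hence $\|f\|_\infty\le2\max_i|f(i/q)|$ and $|f'(0)|\le4r^2\max_i|f(i/q)|$. By the Hahn–Banach theorem there are numbers $\alpha_i$, independent of $f$, with

$$f'(0)=\sum_{i=0}^q\alpha_if(i/q),\qquad\sum_i|\alpha_i|\le4r^2.$$

Taking $f=1$ shows that $\sum_i\alpha_i=0$.

Let $F$ be a function of a set $Z\subseteq[n]$ that depends on the membership of at most $r$ fixed elements. If each element is included independently with probability $\theta$, the mean of $F$ is a polynomial in $\theta$ of degree at most $r$. Its derivative at zero is $\sum_a(F(\{a\})-F(\emptyset))$. Therefore

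$$\frac1n\sum_{a=1}^nF(\{a\})-F(\emptyset)=\frac1n\sum_{i=0}^q\alpha_i\,\mathbb EF(Z_i)\tag{8}$$

whenever the membership indicators of each $Z_i$ are $r$-wise independent with mean $i/q$.

**Step 2: generating $Z_i$ from a small table.** There are maps $\eta_1,\dots,\eta_w:[n]\to[R]$ with the following property: on every nonempty $D\subseteq[n]$ with $|D|\le r$, some $\eta_s$ takes some value exactly once.

To see this, choose the maps uniformly at random and reveal their values on $D$ one at a time. If $\eta_s$ takes no value exactly once on $D$, then at least $|D|/2$ elements repeat an earlier value. This has probability at most $2^{|D|}(r/R)^{|D|/2}=2^{-|D|}$. The total failure probability is thus at most $\sum_{t\ge1}n^t2^{-wt}\le1/3$.

Fix such maps. For a table $T\in\mathbb Z_q^{w\times R}$, define

$$V_a=\sum_{s=1}^wT(s,\eta_s(a))\bmod q,\qquad Z_i(T)=\{a:V_a\in\{0,\dots,i-1\}\}.$$

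Let $T$ be uniform. In any nonempty set of at most $r$ labels, some label reads a cell that the others do not read, so its $V_a$ is uniform and independent of theirs. By induction, the $V_a$ are $r$-wise independent and uniform. Hence (8) applies to $Z_i(T)$.

We next cut the table into $m$ blocks so that each label reads $w'\le m$ blocks, and those blocks have at most $\sqrt C$ possible joint contents. Let $L=\lfloor\log C/(2w\log q)\rfloor$. The hypothesis on $C$ gives $L\ge1$.

- If $L\ge R$, use the whole table as one block, so that $m=w'=1$.
- If $L<R$, cut each of the $w$ rows into $\lceil R/L\rceil$ blocks of at most $L$ cells. Then $w'=w$ and

$$w'm\le\frac{2w^2R}{L}\lesssim\frac{r\log^4r}{\log C}.\tag{9}$$

In both cases $w'm\le w^2R\lesssim r^2$.

**Step 3: the banks.** Consider the tree of words over $[n]$ of length at most $h$. We build one bank for each leaf $j\in[n]^h$, and duplicate a bank to reach exactly $k$ banks.

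All vectors $e_\bullet$ with distinct indices are orthonormal. For a node $v$, let $p_v$ be the sum of $e_{v'}$ over the nonempty prefixes $v'$ of $v$. Then $\langle p_v,p_j\rangle=|v\wedge j|$, the length of the common prefix.

For an internal node $v$, an index $0\le i\le q$ and a table $T$, put

$$t_{v,i,T}=\sqrt{w'-1}\;e_{v,i}+\sum_{\text{blocks }D}e_{v,i,D,T|_D}.$$

Call a joint content $z=(z_D)$ of the blocks read by label $a$ *accepting for $(i,a)$* if it places $a$ in $Z_i$. For such a $z$, put

$$g_{v,i,a,z}=-\sqrt{w'-1}\;e_{v,i}+\sum_{D\text{ read by }a}e_{v,i,D,z_D}.$$

Then $\|t_{v,i,T}\|^2\le2m$ and $\|g_{v,i,a,z}\|^2\le2w'$. These vectors are orthogonal if their indices $(v,i)$ differ. If the indices agree, their inner product is the number of blocks on which $z$ agrees with $T$, minus $w'-1$. It is therefore $1$ when all $w'$ blocks agree, and at most $0$ otherwise.

The bank $U_j$ consists of $p_j/\sqrt{2h}$ and all vectors

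$$\frac{p_j}{\sqrt{2h}}+\frac{g_{v,i,a,z}}{\sqrt{4w'}}\qquad(va\text{ a prefix of }j,\ \ 0\le i\le q,\ \ z\text{ accepting for }(i,a)).$$

These have norm at most one. Their number is at most $1+h(q+1)\sqrt C\le C$, by the hypothesis on $C$.

Let $\delta=(2h^2+8w'm)^{-1/2}$ and define the images

$$x^v=\delta\sqrt{2h}\;p_v,\qquad x^{v,i,T}=x^v+\delta\sqrt{4w'}\;t_{v,i,T}.$$

They also have norm at most one. For $Z\subseteq[n]$, write

$$y^{v,Z}_j=\delta\Big(|v\wedge j|+\mathbf 1[va\text{ is a prefix of }j\text{ for some }a\in Z]\Big).$$

The inner products computed above give

$$\mathbf S(x^v)=y^{v,\emptyset},\qquad\mathbf S(x^{va})=y^{v,\{a\}},\qquad\mathbf S(x^{v,i,T})=y^{v,Z_i(T)}.\tag{10}$$

**Step 4: summing over levels.** Let $v$ be uniform at depth $l$, and let $T$ be an independent uniform table. Write $\mu_l$ for the law of $x^v$ and $\nu_{l,i}$ for the law of $x^{v,i,T}$.

Let $F$ be any function of at most $r$ scores. For fixed $v$, the value $F(y^{v,Z})$ depends on the membership of at most $r$ labels in $Z$. Averaging (8) over $v$ and using (10) gives

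$$\mathbb E_{\mu_{l+1}}F-\mathbb E_{\mu_l}F=\frac1n\sum_i\alpha_i\,\mathbb E_{\nu_{l,i}}F .$$

Sum over $0\le l<h$ and split $\alpha_i=\alpha_i^+-\alpha_i^-$. It follows that the probability laws

$$P=\frac{\mu_0+\frac1n\sum_{l,i}\alpha_i^+\nu_{l,i}}{1+\kappa},\qquad Q=\frac{\mu_h+\frac1n\sum_{l,i}\alpha_i^-\nu_{l,i}}{1+\kappa}$$

are $r$-matched, where

$$\kappa=\frac hn\sum_i\alpha_i^+=\frac hn\sum_i\alpha_i^-\le\frac{2r^3}{n}=0.01.$$

Put $\varepsilon_0=h\delta$. All scores lie in $[0,\varepsilon_0]$. The pooled score is $0$ under $\mu_0$ and $\varepsilon_0$ under $\mu_h$, which proves the two probability bounds.

Finally, $\varepsilon_0\gtrsim\min\{1,h/\sqrt{w'm}\}$. This is $\gtrsim1$ if $h=r$ or $w'm=1$. Otherwise $h\gtrsim\log k/\log r$, and (9) gives the claimed bound. ∎

### A.4 Proof of Proposition 4.5

Use the tree of words over $[r+1]$ of depth $h$, with the vectors $p_v$ as above and further orthonormal vectors $e'_v$. Let $s=\lceil h/C\rceil$, and partition $[h]$ into at most $C$ groups of size at most $s$. For each group $J$, give the leaf $j$ the prototype

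$$\frac{p_j}{\sqrt{2h}}+\frac1{\sqrt{2s}}\sum_{l\in J}e'_{j|l},$$

where $j|l$ is the prefix of $j$ of length $l$. Duplicate a bank to reach $k$ banks.

A *state* is a pair $(v,G)$, where $v$ is a node and $G$ is a set of at most $r$ nodes. Each node of $G$ must be a child of a proper prefix of $v$ and must not itself be a prefix of $v$. The subtrees below $v$ and below the nodes of $G$ are then pairwise disjoint. With $\delta=(2h^2+2rs)^{-1/2}$, assign to the state the image

$$\delta\sqrt{2h}\,p_v+\delta\sqrt{2s}\sum_{g\in G}e'_g.$$

It has norm at most one, and its scores are

$$y_j(v,G)=\delta\big(|v\wedge j|+\mathbf 1[j\text{ has a prefix in }G]\big).$$

Suppose that $b\in[0,\varepsilon]^k$ admits an expansion of order $r$. Take $\psi=\mathbf 1[\,\cdot<h\delta]$, and let $\Psi(y)$ be the right side of (1) as a function of the score vector. By (1), $\Psi$ vanishes at every state with $|v|=h$. Since $\varepsilon<h\delta$, it equals $1$ at the root state, where all scores are zero. We obtain a contradiction by showing that $\Psi$ vanishes at every state, using lexicographic induction on $(h-|v|,|G|)$.

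Let $|v|<h$, and consider the following $r+1$ increments of $y(v,G)$:

- for each $g\in G$, subtract $\delta$ on the leaves below $g$;
- for each $a\le r+1-|G|$, add $\delta$ on the leaves below $va$.

Their supports are disjoint, so each term of $\Psi$ is unaffected by at least one of them. The alternating sum of $\Psi$ over all $2^{r+1}$ subsets of increments is therefore zero.

A nonempty subset that contains only subtractions gives a state with the same $v$ and a smaller $G$. Any other nonempty subset adds a nonempty set $Z$ of children and retains some $G'\subseteq G$. For any $a\in Z$, the result is the score vector of

$$\big(va,\ G'\cup\{va':a'\in Z\setminus\{a\}\}\big).$$

This is a state, because $|G'|+|Z|-1\le r$. By induction, $\Psi$ vanishes for every nonempty subset of increments. Hence it vanishes at $(v,G)$. ∎

### A.5 Proof of Corollary 4.6

Parts (a) and (c) follow from (4), Theorem 4.4, the bound $\Delta\le2$, and the fact that $\Delta$ is nonincreasing in $r$.

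For (b), first suppose that $\log C\ge A\log^2r$. Corollary 4.3 and Theorem 4.4 give $\varepsilon\ge0.98\,\varepsilon_0$. When $\varepsilon$ is below a small constant, this forces $\varepsilon\gtrsim\log k\sqrt{\log C/r}\,/\log^3r$, which is the claim.

Otherwise $\log2C\lesssim\log^2r$. In Proposition 4.5 we have $h\le\log_2k\le C$, so $\varepsilon^2(2h^2+2r)\ge h^2$. For $\varepsilon\le1/2$ this gives

$$r\ge\frac{h^2}{4\varepsilon^2}\gtrsim\frac{\log^2k}{\varepsilon^2\log^2r}\gtrsim\frac{\log^2k\,\log2C}{\varepsilon^2\log^4r}.\qquad∎$$

### A.6 Proof of Theorem 4.7

Let $U_j=\{(e_0+e_j)/\sqrt2\}$. The image $\sqrt2\,(te_0+s\sum_{j\in Z}e_j)$ has score vector $t\mathbf 1+s\mathbf 1_Z$. Its norm is at most one when $0\le t\le1/2$ and $s^2|Z|\le1/4$. We may therefore work directly with such score vectors. Write $[y]$ for the unit point mass at $y$, and $\|\cdot\|$ for the total absolute mass of a signed measure.

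For nonempty $Z\subseteq[k]$, let $m=\lceil\sqrt{|Z|}\rceil$ and $s=1/(2m)$, and define

$$\lambda_Z=\sum_{i=0}^{m-1}\big([is\mathbf 1+s\mathbf 1_Z]-[is\mathbf 1]\big).$$

Put $\lambda_\emptyset=0$. Each $\lambda_Z$ has total mass zero and satisfies $\|\lambda_Z\|\le4\sqrt{|Z|}$. For nonempty $B$ and any $\psi$, telescoping gives

$$\int\psi\big(\max_{j\in B}y_j\big)\,d\lambda_Z=\mathbf 1[B\cap Z\ne\emptyset]\,\big(\psi(1/2)-\psi(0)\big).\tag{11}$$

Let $\bar\lambda_\theta=\mathbb E\lambda_Z$, where $Z$ contains each index independently with probability $\theta$. Jensen's inequality gives $\|\bar\lambda_\theta\|\le4\sqrt{\theta k}$.

Let $f$ be a polynomial of degree at most $r$ with $f(0)=0$. Then $g(t)=f(t^2)/t$ is a polynomial of degree at most $2r-1$ with $g'(0)=f'(0)$. Bernstein's inequality gives $|g'(0)|\le(2r-1)\max_{[-1,1]}|g|$ (Borwein and Erdélyi, 1995). Hence

$$|f'(0)|\le(2r-1)\sup_{0<\theta\le1}\frac{|f(\theta)|}{\sqrt\theta}.$$

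These polynomials form a finite-dimensional space. By compactness, the supremum can be restricted to a fixed finite set $\{\theta_i\}$ if $2r-1$ is replaced by $2r$. The Hahn–Banach theorem then gives numbers $\alpha_i$, independent of $f$, with

$$f'(0)=\sum_i\alpha_i\theta_i^{-1/2}f(\theta_i),\qquad\sum_i|\alpha_i|\le2r.$$

Set $\lambda=\frac1k\sum_i\alpha_i\theta_i^{-1/2}\bar\lambda_{\theta_i}$. It has total mass zero, and $\|\lambda\|\le8r/\sqrt k$. For $1\le|B|\le r$, apply the last identity to $f(\theta)=1-(1-\theta)^{|B|}$ and use (11) to get

$$\int\psi\big(\max_{j\in B}y_j\big)\,d\lambda=\frac{|B|}{k}\big(\psi(1/2)-\psi(0)\big).$$

The measure $\mu-[0]$, where $\mu=\frac1k\sum_j[\frac12\mathbf 1_{\{j\}}]$, gives the same value. Let $\kappa=\|\lambda\|/2\le4r/\sqrt k\le0.01$, and define

$$P=\frac{[0]+\lambda^+}{1+\kappa},\qquad Q=\frac{\mu+\lambda^-}{1+\kappa}.$$

These are probability laws, and $S_B$ has the same law under both whenever $1\le|B|\le r$. The pooled score is $0$ under $[0]$ and $1/2$ under $\mu$. Since $1/(1+\kappa)\ge0.99$, the theorem follows. ∎
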